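# Eikonal Rigidity of Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural shapes are commonly trained to vanish on a point cloud and to have gradients of unit norm. Among Lipschitz functions this problem has solutions of every shape. We ask which solutions a network with one hidden layer can represent, allowing infinite width.

Very few remain. Their level sets are made of lines and circles in the plane, and of planes, spheres, circular cylinders and circular cones in space. The only closed $C^1$ surface that occurs is the sphere. In the plane we list all solutions, including an unexpected family built on the sides and altitudes of a triangle. We deduce that norm-regularized minimizers of the loss reproduce spheres from points without normals.

## 1. Introduction

A shape can be stored as the zero set of a neural network $f:\mathbb R^d\to\mathbb R$. Gropp et al. (2020) learn such a network from raw points by adding to the data term a penalty for violating the Eikonal equation

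$$|\nabla f|=1. \tag{1}$$

They point out that infinitely many functions have zero loss, and credit the optimizer with selecting a good one. They prove that the linear model reproduces planes. They leave open the non-linear case, in particular the lines and circles seen in their experiments.

We consider a question that comes before optimization: *which solutions of (1) are available to the network at all?* For one hidden layer, universal approximation suggests that there should be no serious restriction. However, the crease of a neuron runs along an entire hyperplane, and (1) must survive every crossing of creases. This is a very strong constraint, even when the creases are dense or form a continuum.

Our contributions are:

- A structure theorem in every dimension. Shallow solutions of (1) are pieced together from explicit primitives, whose level sets in the plane are made of lines and circles (Theorem 1).
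- A *sphere reproduction* property. With bounded weights, the loss can tend to zero on a smooth closed surface only if it is a sphere, and then the networks converge to its signed distance function (Theorems 2 and 3).
- A complete classification of shallow solutions in the plane (Theorem 4).

## 2. Model

Let $d\ge2$. Given points $x_i$, $i\in I$, and optionally unit normals $n_i$, the loss of Gropp et al. is

$$\ell(f)=\frac1{|I|}\sum_{i\in I}\big(|f(x_i)|+\tau|\nabla f(x_i)-n_i|\big)+\lambda\,\mathbb E_{x\sim\mathcal D}\big(|\nabla f(x)|-1\big)^2, \tag{2}$$

where $\lambda>0$, $\tau\in\{0,1\}$, and $\mathcal D$ has a density. We call $f$ *Eikonal on $\Omega$* if (1) holds almost everywhere in $\Omega$. Throughout, $\Omega$ is open and convex. Their $\mathcal D$ mixes a uniform distribution with Gaussians, so zero loss makes $f$ Eikonal on $\mathbb R^d$.

**Shallow networks.** Write each hyperplane $H$ as the zero set of $\phi_H(x)=n_H\cdot x-b_H$, with a measurable choice of unit normal. A *shallow network* is a function

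$$f(x)=c+v\cdot x+\int\big(|\phi_H(x)|-|\phi_H(0)|\big)\,d\mu(H), \tag{3}$$

where $\mu$ is a finite signed measure on hyperplanes.

This includes all finite networks $c+\sum_{j\le m} a_j\sigma(w_j\cdot x+b_j)$ with ReLU or softplus activation. Indeed $t_+=(t+|t|)/2$, and softplus is an average of shifted ReLUs. For these networks $\|\mu\|$ is at most the *path norm* $R=\sum_j|a_j||w_j|$. The class also includes $|x-p|$, which is a multiple of the average distance to hyperplanes through $p$.

**The role of depth.** One more layer removes every restriction on the data. For distinct points $x_i$, put $e_{ij}=(x_j-x_i)/|x_j-x_i|$ and

$$f(x)=\max_i\ \min\Big\{n_i\cdot(x-x_i),\ \min_{j\ne i}e_{ij}\cdot\Big(\frac{x_i+x_j}2-x\Big)\Big\}.$$

All pieces have unit gradient, and $f=n_i\cdot(x-x_i)$ near $x_i$. Hence $\ell(f)=0$. Every continuous piecewise linear function is a ReLU network with $\lceil\log_2(d+1)\rceil$ hidden layers (Arora et al., 2018), which is two for $d=2,3$. In contrast, we will see that no shallow network has zero loss on four generic oriented points in the plane.

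## 3. Previous work and discussion

### 3.1 Shallow networks

E and Wojtowytsch (2020) proved that the singular set of an infinitely wide shallow network is a countable union of affine subspaces. They used this to exclude distance functions of curved submanifolds. Lemma 1(a) below is a version of their structure theorem. Rezaei and Wojtowytsch (2026) derive from straight creases an energy gap for folded shells. They also show that continuous first-order integral energies have no such gap, so some norm bound is needed in Theorem 3.

These works exclude functions with curved singularities. We determine what remains under (1), without assuming that $f$ is a distance function.

A finite, convex, even, homogeneous solution of (1) of the form (3) is the support function of a zonotope inscribed in a sphere. Manecke and Sanyal (2022) study these zonotopes and their signed versions, and prove that inscribability passes to restrictions and localizations. Lemma 1(c) is the analogue for measures. Our concern is with arbitrary biases and infinite width.

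### 3.2 Rigidity for the Eikonal equation

Caffarelli and Crandall (2010) proved that a function solving (1) classically outside a closed set of zero length is affine or equals $c\pm|x-p|$. Jabin, Otto and Perthame (2002) obtained a similar conclusion for planar zero-energy states. Both settings exclude jumps of the gradient across hypersurfaces. We allow dense jumps, and impose no viscosity or entropy condition.

We borrow two tools from this literature. Characteristics of classical solutions are straight, and a complete one forces the solution to be affine. The sign functions in Section 5 are those of the kinetic formulation of (1).

## 4. Analysis of the shallow model and sphere reproduction

We first show that straight characteristics exist despite the singularities. We then follow them to their ends.

**Flats.** For $f$ as in (3), and with $\operatorname{sgn}0=0$, define

$$G(x)=v+\int\operatorname{sgn}\phi_H(x)\,n_H\,d\mu,$$

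$$h_x(e)=\int_{H\ni x}|n_H\cdot e|\,d\mu,\qquad Z_x(e)=\int_{H\ni x}\operatorname{sgn}(n_H\cdot e)\,n_H\,d\mu.$$

Dominated convergence gives the one-sided directional derivatives and limits

$$f'(x;e)=G(x)\cdot e+h_x(e),\qquad \lim_{t\downarrow0}G(x+te)=G(x)+Z_x(e). \tag{4}$$

The function $h_x$ is even and $Z_x$ is odd. Suppose the hyperplanes containing $x+\mathbb Re$ are $|\mu|$-null, as they are for almost every $e$. Then $Z_x$ is continuous at $e$ and $Z_x(e)=\nabla h_x(e)$.

The *flat* of $x$ is

$$F(x)=x+\{e:\ n_H\cdot e=0\text{ for }|\mu|\text{-almost every }H\ni x\}.$$

We write $\vec F$ for the direction space of $F$, and $P_F$ for the orthogonal projection onto $\vec F$. A point is *regular* if $F(x)=\mathbb R^d$, in which case $\nabla f(x)=G(x)$. It is a *vertex* if $F(x)=\{x\}$.

**Lemma 1.** *Let $F=F(x)$.*

*(a) There are countably many flats. Every $y\in F$ has $F(y)\subseteq F$, with equality for almost every $y\in F$. The functions $h_x,Z_x$ depend only on $F$, and $G|_F$ is continuous at $x$.*

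*(b) $h_x$ is invariant under translations along $\mathbb Rw$ if and only if $w\in\vec F$.*

*(c) If $f$ is Eikonal on $\Omega\ni x$, then $G(x)\in\vec F$, and $s_F=|G(x)|$ depends only on $F$. We have $s_F\le1$, with equality exactly when $F=\mathbb R^d$. Moreover, $f$ is $s_F$-Lipschitz on $F\cap\Omega$.*

*Proof (Lemma 1).* (a) Almost every hyperplane through $x$ contains $F$. This gives $F(y)\subseteq F$, the claim on $h_x$ and $Z_x$, and, by dominated convergence, the continuity. By Fubini, for almost every $y\in F$, almost every hyperplane through $y$ contains $F$. For these points $F(y)=F$.

If an affine subspace $A$ strictly contains $F$, then a positive measure of hyperplanes contain $F$ but not $A$. Cutting down the dimension one step at a time, we see that for $F\neq\mathbb R^d$ the tuples with $H_1\cap\dots\cap H_d=F$ have positive $|\mu|^{\otimes d}$-measure. These sets of tuples are disjoint for distinct flats, so there are countably many flats.

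(b) One direction is immediate. For the other, let $P$ project onto $w^\perp$. Then $h_x(e)=h_x(Pe)$ expresses $h_x$ as the cosine transform of a measure on $w^\perp$. An even signed measure on the sphere is determined by its cosine transform (Schneider, 2014, §3.5). Hence $n_H\perp w$ for almost every $H\ni x$.

(c) By (4), $|G(x)\pm Z_x(e)|=1$ for almost every $e$. That is,

$$G(x)\cdot\nabla h_x=0,\qquad |G(x)|^2+|\nabla h_x|^2=1\quad\text{a.e.}$$

The first identity and (b) give $G(x)\in\vec F$. The second, with (a) and (b), gives the claims on $s_F$. Finally, the Lipschitz function $f|_F$ has gradient $G$, of norm $s_F$, almost everywhere on $F\cap\Omega$. ∎

From now on $f$ is Eikonal on $\Omega$, and we consider only flats that meet $\Omega$.

**Characteristics.** For $x\in\Omega$ and $u=G(x)$, let

$$T_x=\{t:\ x+tu\in\Omega,\ \ f(x+tu)=f(x)+t|u|^2\}.$$

By the Lipschitz bound this is an interval. The *characteristic* of $x$ is $x+T_xu$. An *end* is a point $x+tu\in\Omega$ with $t$ an endpoint of $T_x$.

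**Lemma 2.** *Zero is interior to $T_x$. Every end $z$ satisfies $F(z)\subsetneq F(x)$ and $G(z)=P_{F(z)}G(x)$.*

*Proof (Lemma 2).* Put $F=F(x)$. We may assume $u\ne0$. Let $z=x+tu$ with $t\in T_x\setminus\{0\}$, and let $\epsilon=-\operatorname{sgn}t$. For $w$ parallel to $F(z)$, equation (4) and Lemma 1 give

$$|u|^2+G(z)\cdot w=\epsilon f'\big(z;\epsilon(u+w)\big)\le|u|\,|u+w|.$$

Equality holds at $w=0$. Differentiating there gives $G(z)=P_{F(z)}u$. If $F(z)=F$, then $G(z)=u$, and the first claim applied at $z$ shows that $z$ is not an end. So it suffices to prove the first claim for all points with flat $F$. We use induction on $\dim F$.

Suppose all points of $F$ near $x$ have flat $F$. Then $f|_F$ is $C^1$ near $x$, and Peano's theorem gives an integral curve of $G$ through $x$. It has speed $s_F$, and $f$ grows along it at rate $s_F^2$. The Lipschitz bound forces it to be straight.

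Otherwise there are points $y_k\to x$ in $F$ with smaller flats. From $y_k$, follow the characteristic forward, and at each end switch to the characteristic of that end. By induction this *ascending path* is well defined, and it has at most $d+1$ legs because the flats strictly decrease.

Run all these paths for the same short time, padding them with legs of zero duration. Pass to a subsequence along which all durations converge, and take the first leg whose duration has a positive limit. Its starting points $y_k'\in F$ tend to $x$, so its velocities $G(y_k')$ tend to $u$. In the limit, $T_x$ contains a positive number. Applying this to $-f$ gives a negative one. ∎

**Primitives.** A *primitive* is a function

$$g(x)=c+v\cdot x+\sum_j\rho_j\,|Q_j(x-p)|,\qquad |v|^2+\sum_j\rho_j^2=1,$$

where $\rho_j\in\mathbb R$ and the $Q_j$ are orthogonal projections whose ranges are orthogonal to each other and to $v$. Every primitive is a shallow network and is Eikonal on $\mathbb R^d$. We prove a converse.

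**Theorem 1.** *If a shallow network is Eikonal on $\mathbb R^d$, its graph is covered by the graphs of countably many primitives. In particular, it locally equals a primitive on a dense open set.*

The geometric content can be read off from the ranks of the $Q_j$. For $d=2$, every level set is covered by countably many lines and circles. For $d=3$, a projection of rank three gives spheres, one of rank two gives circular cylinders and cones, and otherwise we get planes. Thus no patch of a torus, of a saddle, or of a non-spherical ellipsoid can occur, however small.

*Proof (Theorem 1).* Put $z_0=x$, and let $z_j$ be an end of the characteristic of $z_{j-1}$ for as long as one exists. The flats $F_j=F(z_j)$ strictly decrease, so we stop at some $z_k$ with $T_{z_k}=\mathbb R$. Write $P_j=P_{F_j}$ and $u=G(x)$. By Lemma 2,

$$G(z_j)=P_ju,\qquad z_j-z_{j-1}=t_jP_{j-1}u,\qquad f(z_j)-f(z_{j-1})=u\cdot(z_j-z_{j-1}).$$

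Let $v=P_ku$. For $y\in F_k$ and all $t$ we have

$$\big|f(y)-f(z_k)-t|v|^2\big|\le|v|\,|y-z_k-tv|.$$

Letting $t\to\pm\infty$ shows that $f|_{F_k}$ is affine with gradient $v$. Consequently

$$f(x)=f(p)+G(x)\cdot(x-p)\qquad\text{for every }p\in F_k. \tag{5}$$

Choose $p$ depending only on $F_k$, and put $Q_j=P_{j-1}-P_j$. Then $u=v+\sum_jQ_ju$, and

$$\rho_j^2:=|Q_ju|^2=s_{F_{j-1}}^2-s_{F_j}^2,\qquad Q_j(x-p)=-(t_1+\dots+t_j)\,Q_ju.$$

Substituting in (5) gives

$$f(x)=f(p)+v\cdot(x-p)+\sum_{j=1}^k\pm\rho_j|Q_j(x-p)|.$$

Add the term $(1-s_{F_0}^2)^{1/2}|(I-P_0)(x-p)|$, which vanishes at our point $x$. The right side is then a primitive determined by the chain of flats and the signs, and there are countably many choices. The last claim follows from Baire's theorem. ∎

**Spokes.** Call a unit vector $u$ *exceptional* if either of the following holds:

- $|P_Fu|\in\{0,s_F,1\}$ for a flat with $0<\dim F<d$;
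- $u$ is parallel or perpendicular to the difference of two distinct vertices.

The exceptional vectors form a null set, which is countable when $d=2$.

**Lemma 3.** *Let $u$ be non-exceptional.*

*(a) If $G(x)=\pm u$, every end of the characteristic of $x$ is a vertex $p$ with $|h_p(u)|=1$.*

*(b) If $p$ is a vertex with $h_p(u)=\epsilon\in\{\pm1\}$, then $f(p+tu)=f(p)+\epsilon|t|$ whenever $p+tu\in\Omega$. For $t\ne0$ these points are regular, with $G=\pm u$.*

We call a line as in (b) a *spoke* of $p$.

*Proof (Lemma 3).* (a) An end with flat $F$ has $|P_Fu|=s_F$ by Lemma 2, so it is a vertex $p$. There $G(p)=0$, and (4) gives $|h_p(u)|=1$.

(b) Assume $\epsilon=1$. The hyperplanes containing $p+\mathbb Ru$ are null. Otherwise almost every point of this line would have a proper flat containing the line, making $u$ exceptional. So the 1-Lipschitz function $h_p$ has gradient $Z_p(u)$ at $u$. Since $Z_p(u)\cdot u=h_p(u)=1$, we get $Z_p(u)=u$. By dominated convergence,

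$$G(y)\to u\quad\text{whenever } y\to p\text{ and }\frac{y-p}{|y-p|}\to u. \tag{6}$$

Repeat the limit argument of Lemma 2 with ascending paths from $y_k=p+u/k$. Suppose the starting points of a leg approach $p$ as in (6). Then its velocities tend to $u$. If its durations tend to zero, its final points also approach $p$ as in (6). Hence the first leg of positive limiting duration has limiting velocity $u$, and $f(p+tu)=f(p)+t$ for small $t>0$.

At interior points of such a segment, (4) gives $G\cdot u=1$. So they are regular and $G=u$. The characteristic cannot end further on, by (a), since the line contains no second vertex. The same argument applies to $-u$, because $h_p$ is even. ∎

**Closed surfaces.** By a closed hypersurface we mean a compact, connected, embedded hypersurface without boundary.

**Theorem 2.** *Let a shallow network be Eikonal on $\Omega$ and vanish on a closed hypersurface $S\subset\Omega$. Assume that $S$ is $C^3$, or that $S$ is $C^1$ and $\Omega=\mathbb R^d$. Then $S$ is a sphere $\{|x-p|=r\}$, and $f=\pm(|x-p|-r)$ throughout $\Omega$.*

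The $C^1$ case excludes capsules and rounded boxes, although they are made of the pieces allowed by Theorem 1. The conclusion also excludes spurious sheets of the zero set away from $S$.

*Proof (Theorem 2).* Let $\nu$ be the outer normal. Call $x\in S$ *good* if it is not a vertex and $u=\nu(x)$ is not exceptional.

At a good point, $f'(x;\cdot)$ vanishes on $u^\perp$. Its odd and even parts vanish there separately, so $G(x)\parallel u$ and $h_x=0$ on $u^\perp$. Since $P_{F(x)}u\ne0$ and $h_x$ is invariant along $F(x)$, we get $h_x\equiv0$. Thus $x$ is regular and $G(x)=\pm u$.

The inward normal ray meets $S$ again, where $f=0$, so the characteristic ends before that. By Lemma 3 it ends at a vertex $p$ enclosed by $S$, and along the spoke

$$x=p+ru,\qquad r=|f(p)|>0,\qquad f(p+tu)=\pm(|t|-r). \tag{7}$$

It suffices to find one vertex with spokes in almost all directions. Indeed, Lemma 3(b) and continuity then give $f=f(p)\pm|x-p|$ on $\Omega$.

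*Case $\Omega=\mathbb R^d$.* The Gauss map is onto and there are countably many vertices. So almost every $u$ is the normal at a good point. For $y\in S$, (7) gives $t-r\le|p\pm tu-y|$. Letting $t\to\infty$, we see that $S$ lies in the slab $|u\cdot(y-p)|\le r$. The open ball $B(p,r)$ contains no zero of $f$, so it is enclosed by $S$.

Take two such triples $(u,p,r)$ and $(u',p',r')$. Each ball lies in the other slab, so

$$|u\cdot(p'-p)|+r'\le r,\qquad |u'\cdot(p'-p)|+r\le r'.$$

Hence $u\perp p'-p$. As $u$ is not exceptional, $p'=p$.

*Case $S\in C^3$.* Let $U\subseteq S$ be the non-empty open set where $d\nu$ is invertible. Almost every point of $U$ is good. So, up to a null set, $U$ is covered by the countably many sets $\{\nu(x)=(x-p)/|f(p)|\}$. At their density points, $d\nu=I/|f(p)|$.

By continuity $d\nu=\kappa I$ on $U$. The $C^1$ function $\kappa$ takes countably many values off a null set, so its gradient vanishes. Thus $\kappa$ is a non-zero constant on each component of $U$. Such a component is therefore closed, and equals $S$. It follows that $x-\nu/\kappa$ is constant and $S$ is a sphere.

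A vertex other than the centre lies on just one normal line. So almost all the spokes (7) belong to the centre. ∎

**Convergence of minimizers.** We now pass to finite networks and finite data. Let $\Omega$ be bounded and contain a closed $C^3$ hypersurface $S$. Take point clouds in $S$ whose empirical measures converge weakly to a measure with support $S$. Take distributions $\mathcal D_k$ whose densities on $\Omega$ have a common positive lower bound. Let $\ell_k$ be the corresponding losses (2).

**Theorem 3.** *Let $f_k$ be finite ReLU or softplus networks with one hidden layer.*

*(a) Suppose their path norms are bounded and $\ell_k(f_k)\to0$. Then $S$ is a sphere $\{|x-p|=r\}$ and, for suitable signs, $\pm f_k\to|x-p|-r$ uniformly on $\Omega$ and in $H^1(\Omega)$.*

*(b) Let $S$ be a sphere, $\tau=0$, $\delta_k\downarrow0$ and $m_k\ge\delta_k^{-2}$. Suppose $f_k$ minimizes $\ell_k+\delta_kR$ among networks of width $m_k$, up to an error $\delta_k$. Then the hypotheses of (a) hold.*

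Part (b) is sphere reproduction without normals. Part (a) says that on any other smooth closed shape, driving the loss to zero forces the path norm to diverge, whatever the width.

*Proof (Theorem 3).* (a) Absorb the hyperplanes that miss $\overline\Omega$ into the affine part of (3). The remaining measures are bounded and live on a compact space. The Eikonal term then bounds $v_k$, and the data term bounds $c_k$. So every subsequence has a further subsequence along which $c_k$ and $v_k$ converge and $\mu_k$ converges weakly.

The map $H\mapsto|\phi_H|$ is continuous into $C(\overline\Omega)\cap H^1(\Omega)$. Hence this subsequence converges in norm to a shallow network. The limit is Eikonal on $\Omega$ and vanishes on $S$, so Theorem 2 applies.

(b) We use the standard sampling argument (Barron, 1993). Write $|x|=c_d\,\mathbb E(w\cdot x)_+$ with $w$ uniform on the unit sphere. For independent copies $w_j$, put

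$$g(x)=\frac{c_d}m\sum_{j\le m}\big(w_j\cdot(x-p)\big)_+-r.$$

This network has path norm $c_d$, and $\mathbb E\,\ell_k(g)\le c_dr/\sqrt m+\lambda c_d^2/m$. For softplus, replace $t_+$ by $\sigma(Kt)/K$ and let $K\to\infty$, which preserves the path norm. So the infimum of the objective is $O(\delta_k)$. Therefore $f_k$ has path norm $O(1)$ and loss $O(\delta_k)$. ∎

## 5. Analysis of the planar case

In the plane we can also determine how the pieces fit together. There are three kinds of examples.

- **Fans.** In polar coordinates $(\varrho,\theta)$ about a point $p$, let $f=c+\varrho\,\eta(\theta)$. Here $\eta$ is Lipschitz and $\pi$-periodic, $\eta'$ has bounded variation, and $\eta^2+\eta'^2=1$ almost everywhere.
- **Grids.** In orthonormal coordinates, let $f=z_1(x_1)+z_2(x_2)$. Here $z_i$ is continuous with finitely many linear pieces of slopes $\pm\rho_i$, and $\rho_1^2+\rho_2^2=1$.
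- **Orthocentric networks.** Take an acute triangle with angles $\alpha_i$, opposite side lines $L_i$, and altitude lines $A_i\perp L_i$. Let

$$f(x)=c\pm\sum_{i=1}^3\big(\sin\alpha_i\,\operatorname{dist}(x,L_i)-\cos\alpha_i\,\operatorname{dist}(x,A_i)\big). \tag{8}$$

Fans and grids are clearly Eikonal. A fan has the form (3), with the measure $(\eta''+\eta)/2$ on lines through $p$. Appendix A verifies that (8) is Eikonal.

**Theorem 4.** *The shallow networks that are Eikonal on $\mathbb R^2$ are exactly the fans, the grids and the orthocentric networks.*

We first draw a consequence for finite data. Up to sign, the gradient of a grid takes at most two values. The proof below shows that the gradient of (8) takes three. So if $\ell(f)=0$ with $\tau=1$, and four of the normals are pairwise non-parallel, then $f$ is a fan. Homogeneity gives

$$n_i\cdot(x_i-p)=-f(p)\qquad\text{for all }i.$$

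There are only three unknowns, so four generic oriented points cannot be fitted.

If the data come from a circle, $x_i=p_0+rn_i$, these equations force $p=p_0$ and $f(p)=-r$. Evenness, homogeneity and the Lipschitz bound then give

$$\max_i|n_i\cdot(x-p_0)|-r\ \le\ f(x)\ \le\ |x-p_0|-r.$$

Thus four samples fix the centre and the radius, and the entire zero set lies between the circle and a circumscribed polygon.

The proof uses the affine Sylvester–Gallai theorem (Lenchner and Brönnimann, 2005; Lenchner, 2007). Call a set of lines a *pencil* if they are all concurrent or all parallel. The theorem states: *if finitely many lines in the Euclidean plane do not form a pencil, some point of the plane lies on exactly two of them.*

*Proof (Theorem 4).* Assume $f$ is not affine. The one-dimensional flats are the atoms of $\mu$, which we call *creases*. Two creases can meet only at a vertex. Let $a_L=\mu(\{L\})$, and let $e_L$ be a unit vector along $L$. At a non-vertex point $x\in L$, Lemma 1 and dominated convergence give

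$$G(x)=\pm s_Le_L,\qquad s_L^2+a_L^2=1,\qquad G(y)=G(x)+a_L\operatorname{sgn}\phi_L(y)\,n_L+o(1)\quad(y\to x). \tag{9}$$

If some vertex $p$ lies in every flat, then (5) holds with this $p$ for all $x$. So $f$ is linear along rays from $p$. It then equals $f(p)+h_p(x-p)$, which is a fan.

**Step 1: spokes.** We claim that a vertex $p$ on at most one crease has uncountably many spokes.

On some open half-circle of directions, $Z_p$ is continuous. There the angular profile $\eta$ of $h_p$ is $C^1$ and satisfies $\eta^2+\eta'^2=1$. On any interval where $|\eta|<1$ we have $\eta=\cos(\theta-\theta_0)$, so $Z_p$ is constant.

If $|\eta|=1$ only countably often, then $Z_p$ takes countably many values and so is constant on the half-circle. The even function $h_p$ is then linear on a half-plane, hence invariant along its boundary. This contradicts Lemma 1(b), and proves the claim.

Suppose now that some vertex $p$ has a spoke. The spoke is parallel to no crease and is regular away from $p$, so all creases pass through $p$. A second vertex would lie on at most one crease, and so would have a spoke crossing the first. At the crossing, $G$ would be parallel to both. Hence $p$ is the only vertex, and $f$ is a fan.

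We may therefore assume that there are no spokes. Then every vertex lies on at least two creases. The characteristic of each regular point has an end, since otherwise $f$ would be affine, as in Theorem 1. By Lemma 3(a), $G$ is exceptional at all regular points. In particular $G$ takes countably many values.

If there are at least two creases and all are concurrent, $f$ is a fan. If all creases are parallel, there are no vertices. The component of $G$ along the creases is then continuous, hence constant. So $f=\rho x_1+z(x_2)$ with $|z'|$ constant and $z'$ of bounded variation, which is a grid. From now on, the creases do not form a pencil.

**Step 2: a parity rule.** On the circle of unoriented directions, associate with a crease $L$ the arc

$$I_L=\{\xi:\ |n_L\cdot\xi|<|a_L|\}.$$

It is centred at the direction of $L$. Its endpoints are the directions of the gradients $s_Le_L\pm a_Ln_L$ adjacent to $L$. Since $\sum|a_L|<\infty$, almost every $\xi$ is non-exceptional and lies in only finitely many arcs. Call such $\xi$ *generic*, and put $\mathcal A_\xi=\{L:\xi\in I_L\}$. We claim:

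$$\text{every vertex lies on an odd number of lines of }\mathcal A_\xi. \tag{10}$$

Let $\chi=\operatorname{sgn}(G\cdot\xi^\perp)$, where $\xi^\perp$ is $\xi$ rotated by a right angle. Near a regular point, $\chi$ is a non-zero constant. At a non-vertex point of $L$, by (9), the two one-sided limits of $G\cdot\xi^\perp$ have product $(n_L\cdot\xi)^2-a_L^2\neq0$. So, away from vertices, $\chi$ changes sign across the lines of $\mathcal A_\xi$ and is locally constant elsewhere.

At a vertex $p$, Lemma 1(b) gives a direction $e$, parallel to no crease, with $Z_p(e)\cdot\xi^\perp\ne0$. Since $G(p)=0$, equation (4) gives $\chi(p+te)=-\chi(p-te)$ for small $t$. Join these two points by a small half-circle about $p$ that avoids all vertices. It crosses each line of $\mathcal A_\xi$ through $p$ once, and no other line of $\mathcal A_\xi$. This proves (10).

Property (10) passes to symmetric differences of an odd number of sets $\mathcal A_\xi$. By the affine Sylvester–Gallai theorem, *every such symmetric difference is a pencil.*

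**Step 3: reduction to three classes.** View each crease as an edge joining the endpoints of its arc. It is a loop if $|a_L|=1$. Group non-loop creases with the same endpoints into a *class*, and let each loop be its own class.

Take three creases from distinct classes that do not form a triangle in this graph. Their non-loop edges form a forest. Consider the indicators of the arcs of these edges, together with the constant $1$, as $\mathbb F_2$-valued functions of generic $\xi$. They are linearly independent, because a non-empty sum of these indicators jumps at a leaf.

Hence there is a set of generic directions, of odd size, with an odd number of elements in each of the three arcs. For loops the last condition is automatic. By Step 2, the three creases form a pencil.

Suppose such a triple exists. Any other crease forms another such triple with two of its members, since two classes belong to at most one triangle. Then all creases form a pencil, which we excluded. So there are at most two classes, or exactly three forming a triangle.

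A class has two possible arcs, which are complementary. We call the arc the *type* of the crease. Creases of equal type are parallel, and creases of complementary types are perpendicular. The type determines $|a_L|>0$, so there are finitely many creases. On each cell of their arrangement, $G$ is continuous and countably valued, hence constant. Thus $f$ is an affine function plus $\sum_La_L|\phi_L|$.

**Step 4: the remaining cases.** At a vertex each type occurs at most once. By (10), the indicators of the types that occur sum to $1$ modulo $2$.

*One class.* There are two perpendicular families of creases, so $f$ is a grid.

*Two classes.* At a vertex, a non-loop class occurs twice or not at all, since otherwise the sum would jump. Each class that occurs therefore contributes $1$, so only one occurs. Creases of different classes thus never meet. This makes all creases parallel, which we excluded.

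*A triangle.* The three endpoints cut the circle into three arcs. Denote these types by $1,2,3$ and their complements by $\bar1,\bar2,\bar3$. The six types have distinct midpoints, hence distinct directions. The three sets $\mathcal A_\xi$ and their symmetric difference consist of all creases of types

$$\{1,\bar2,\bar3\},\qquad\{\bar1,2,\bar3\},\qquad\{\bar1,\bar2,3\},\qquad\{1,2,3\}. \tag{11}$$

Each of these four sets is a pencil. By (10), the types at a vertex are a complementary pair, one of the triples (11), or all six. In the last case all four pencils share that vertex, which is excluded.

So creases of different classes meet at triple points. Each type at a triple point has just one crease, because the corresponding set in (11) is a pencil. Take one triple point. Some crease misses it, and must have a fourth type. Its intersections with the two creases of the other classes through that point supply the last two types.

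Thus there are exactly six creases and four triple points. Each pair of these points is joined by a crease, and opposite pairs give perpendicular creases. The points are therefore the vertices and the orthocentre of an acute triangle.

It remains to determine the weights. At a triple point $p$ on $L,L',L''$, the vector $Z_p(e_L)=\lim_{t\downarrow0} G(p+te_L)$ is parallel to $L$. Neither $L'$ nor $L''$ is perpendicular to $L$, so this fixes $a_{L'}/a_{L''}$. Hence the arrangement determines all six weights up to a common factor. The condition $G(p)=0$ then determines the linear part, and (1) determines the factor up to sign. Since (8) is a solution with these creases, $f$ has the form (8). ∎

## 6. Conclusions

For networks with one hidden layer, the Eikonal term is a strong geometric prior by itself. The only curves that it allows at zero loss are made of lines and circles, the two shapes whose reproduction Gropp et al. singled out. In space it allows planes, spheres, circular cylinders and circular cones. Every smooth closed surface other than the sphere needs diverging weights.

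Our results concern minimizers and near-minimizers. They do not show that gradient descent finds them, and Theorem 3 gives no rate. They also do not cover the deep networks used in practice, for which the exact-fitting obstruction disappears (Section 2). A complete list of solutions for $d\ge3$ remains open. It would include the inscribed zonotopes.

## A. The orthocentric network is Eikonal

Let $\beta_1,\beta_2,\beta_3$ be barycentric coordinates in the triangle, and let $\Delta$ be its area. Put $q_i=\tan\alpha_i$ and $q=q_1+q_2+q_3=q_1q_2q_3$. Set $y_i=\beta_i/q_i$, and add a fourth index with $q_0=-q$ and $y_0=0$.

For $\{i,j,k\}=\{1,2,3\}$, the side $L_i$ is $\{y_i=y_0\}$ and the altitude $A_i$ is $\{y_j=y_k\}$. Consider

$$g=-\sum_{0\le i<j\le3}q_iq_j\,|y_i-y_j|.$$

Off the six lines, $\nabla g=-\sum_{i\ge1}c_i\nabla\beta_i$, where $c_i=\sum_{j=0}^3q_j\operatorname{sgn}(y_i-y_j)$. By antisymmetry, $\sum_{i\ge1}q_ic_i=qc_0$. The cotangent formula, with $\cot\alpha_k=q_iq_j/q$, gives

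$$2\Delta|\nabla g|^2=\frac1q\sum_{1\le i<j\le3}q_iq_j(c_i-c_j)^2=\sum_{i\ge1}q_ic_i^2-\frac1q\Big(\sum_{i\ge1}q_ic_i\Big)^2=\sum_{i=0}^3q_ic_i^2.$$

We evaluate this sum as in the classical variance formula for tied ranks, here with one negative multiplicity. Let $B_i=\sum_{y_j<y_i}q_j$. The $q_j$ sum to zero, so $c_i=2B_i+q_i$, and

$$3q_ic_i^2=4\big((B_i+q_i)^3-B_i^3\big)-q_i^3.$$

Summing in increasing order of $y_i$, the first terms telescope to zero. Hence

$$6\Delta|\nabla g|^2=q^3-q_1^3-q_2^3-q_3^3>0$$

in every cell, and a positive multiple of $g$ is Eikonal.

Finally we identify the weights. If $d_i$ is the height over $L_i$, that side has length $d_i(1/q_j+1/q_k)$. So in $g$ the weight of $L_i$ is $q/d_i$, and the weight of $A_i$ is $-q_jq_k/d_i$. Their ratio is $-\tan\alpha_i$. After normalization their squares sum to one, by (1) near the foot $L_i\cap A_i$. They are therefore $\sin\alpha_i$ and $-\cos\alpha_i$, as in (8). ∎
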